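# Sharp concentration exponents for two time scale stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the probability that the slow iterate of a two time scale stochastic approximation ever strays from its limit is governed by the strength of the fast drift at infinity. We prove a finite time bound whose exponent interpolates between the reciprocals of the two stepsizes, and a matching lower bound for individual schemes. When the fast drift decays like $\|x\|^{-p}$ with $0<p<1$, we determine the exponent exactly, including its constant.

## I. Introduction

This paper concerns the coupled recursions
$$x_{k+1}=x_k+a_k\big(h(x_k,y_k)+M^{(1)}_{k+1}\big),\qquad y_{k+1}=y_k+b_k\big(g(x_k,y_k)+M^{(2)}_{k+1}\big)\tag{1}$$
in $\mathbb R^d\times\mathbb R^s$, where $0<b_k\le a_k<1$, $\sum b_k=\infty$, $\sum a_k^2<\infty$ and $b_k/a_k\to0$. Two ordinary differential equations (ODEs) go with them:
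$$\dot x=h(x,y)\quad(y\text{ fixed}),\tag{2}$$
$$\dot y=\bar g(y):=g(\lambda(y),y).\tag{3}$$
Here $\lambda(y)$ is the globally attracting equilibrium of (2). We place the globally attracting equilibrium $y^*$ of (3) at the origin. Since $y_k$ barely moves while $x_k$ relaxes, the error $e_k:=x_k-\lambda(y_k)$ is typically small, and $y_k$ follows (3) in the slow time $t_k:=\sum_{j<k}b_j$ [2]. The quantity of interest is
$$\mathcal P(n_0):=\mathbb P\big(\|y_n\|>\epsilon\text{ for some }n\text{ with }t_n\ge t_{n_0}+T\mid\mathcal F_{n_0}\big),$$
where $\mathcal F_n$ is the history up to time $n$.

Building on [3], Borkar and Pattathil [1] bounded $\mathcal P(n_0)$ by four series, one of which has terms $\exp(-c\sqrt{\epsilon a_n/b_n})$. For $a_n=n^{-\alpha}$ and $b_n=n^{-\beta}$ with $1/2<\alpha<\beta\le1$, their exponent has order $n_0^{(\beta-\alpha)/2}$. Later work gives tight high probability rates for linear schemes [4], concentration bounds for projected schemes with Markov noise and a contractive fast map [5], and mean square rates [6], [7]. Large deviation principles are known for one time scale [8], and for slow–fast diffusions with periodic or strongly stable fast motion [9], [10].

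Our aim is to find the true size of $\mathcal P(n_0)$ without assuming contraction. The slow estimates in [1], [5] rest on keeping $e_k$ small at every step. But a short excursion of $x_k$ hardly moves $y_k$, and the cost of a long one depends on how strongly $h$ pulls back from far away. For a pull of order $\|x\|^{-p}$, and under the nondegeneracy conditions of Section IV-B, we obtain
$$-\log\mathcal P(n_0)\asymp\begin{cases}n_0^{\beta},&p=0,\\ n_0^{(2p\alpha+(1-p)\beta)/(1+p)},&0<p<1,\\ n_0^{\alpha}\log n_0,&p=1,\\ n_0^{\alpha},&p>1.\end{cases}\tag{4}$$
All four cases occur for analytic schemes with the same linearization. Theorems IV.1 and IV.2 treat a general rate of decay of the pull, and Theorem IV.3 gives the exact constant for $0<p<1$ and $\beta<1$. The power $(1-p)/(1+p)$ is familiar from the relaxation of a single weakly confined diffusion [11], [12].

The following assumptions are in force throughout.

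- **(A1)** The maps $h,g,\lambda$ are Lipschitz, and $\|g\|\le B_g$.
- **(A2)** For each $r$ there are $C_r\ge1$ and $\kappa_r>0$ with the following property. Solutions of (3), and of (2) with $\|y\|\le r$, that start at distance $r'\le r$ from the equilibrium are within $C_re^{-\kappa_rt}r'$ of it at time $t$.
- **(A3)** $M_k=(M_k^{(1)},M_k^{(2)})$ is a martingale difference sequence, and $\mathbb P(\|M_{k+1}\|>u\mid\mathcal F_k)\le c_1e^{-c_2u}$ for constants $c_1,c_2>0$.
- **(A4)** The stepsizes are nonincreasing, $a_k/a_{k+1}$ and $b_k/b_{k+1}$ are $1+O(1/k)$, and $\liminf kb_k>0$.

Global asymptotic stability implies (A2) when the vector fields are $C^1$ with Hurwitz Jacobians at the equilibria, as the exponential estimates of [1] require. Unlike [1], we impose (A4) and do not let $c_1,c_2$ depend on $x_k$. Monotonicity and square summability give $ka_k^2\to0$, and hence $a_k^2/b_k\to0$.

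To measure the pull, let $\rho:[0,\infty)\to[0,1]$ be Lipschitz, nonincreasing and equal to $1$ on $[0,1]$. Call $\rho$ a *profile* if for every bounded $Y\subset\mathbb R^s$ there are $r_0,c_0>0$ such that
$$\langle h(\lambda(y)+e,y),e\rangle\le-c_0\rho(\|e\|)\|e\|\quad\text{whenever }y\in Y,\ \|e\|\ge r_0,\ \rho(\|e\|)>0.\tag{5}$$
Any such $\rho$ with compact support is a profile, so the existence of one is no further assumption. Fix a profile and define
$$\Gamma_n(\epsilon):=\min\left\{\frac{\epsilon^2}{b_n},\ \inf_{R\ge1}\left[\frac1{a_n}\int_0^R\rho(r)\,dr+\frac{\epsilon\,\rho(R)^2}{b_n}\right]\right\}.\tag{6}$$
The bracket is the cost of sending $x_k$ to distance $R$ and holding it there for slow time $\epsilon$. We always have $\Gamma_n(\epsilon)\ge\min(\epsilon^2/b_n,1/a_n)$.

Below, $K$ and $c$ are positive constants that may change from line to line.

## II. Averaging the Noise

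Our main tool replaces the noise by a control of quantifiable cost. Subtracting an exponential average of the noise is a known device [13], [6], [14]. We combine it with a bound on the accumulated cost that loses nothing in the leading constant.

Fix a matrix $\Xi$ with $\Xi-\mathbb E[M_{k+1}M_{k+1}^\top\mid\mathcal F_k]\succeq cI$ for all $k$. By (A3), there is a closed ball $\Theta$ about $0$, of radius at most $c_2/2$, on which
$$\log\mathbb E[e^{\langle\theta,M_{k+1}\rangle}\mid\mathcal F_k]\le\tfrac12\theta^\top\Xi\theta.$$
Set
$$L(u):=\max_{\theta\in\Theta}\big(\langle\theta,u\rangle-\tfrac12\theta^\top\Xi\theta\big),\qquad\ell(t):=\min(t,t^2).$$
Then $L$ is convex, and its gradient is the maximizer, which is Lipschitz in $u$. Also $L(u)\asymp\ell(\|u\|)$ and $L(u)\le c_2\|u\|/2$.

Write $w_k=(x_k,y_k)$, $f=(h,g)$ and $D_k=\operatorname{diag}(a_kI_d,b_kI_s)$. Given $m<m'$ and a sufficiently small $\delta\ge a_m$, define
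$$U_m=0,\qquad U_{k+1}=(1-\delta)U_k+\delta M_{k+1},\qquad\tilde w_k=w_k-D_{k-1}U_k/\delta,$$
$$S_n=\frac{L(U_n)}\delta+\sum_{k=m}^{n-1}L(U_k),\qquad S=\max_{m\le n\le m'}S_n.$$

**Theorem II.1.** *We have*
$$\tilde w_{k+1}=\tilde w_k+D_k\big(f(\tilde w_k)+u_k\big),\qquad\|u_k-U_k\|\le K(a_m/\delta)\|U_k\|,\tag{7}$$
*and, for $t\ge0$,*
$$\mathbb P(S>t\mid\mathcal F_m)\le\exp\big(-(1-K\sqrt\delta)\,t+K\delta(m'-m)\big).\tag{8}$$

*Proof.* Substitution gives the recursion in (7) with
$$u_k=U_k+f(w_k)-f(\tilde w_k)+(D_k^{-1}D_{k-1}-I)U_k/\delta.$$
The estimate follows from (A1) and $\|D_k^{-1}D_{k-1}-I\|\le K/k\le Ka_m$.

By convexity,
$$S_{k+1}-S_k=\frac{L(U_{k+1})-(1-\delta)L(U_k)}{\delta}\le L(M_{k+1}).$$
With $\theta=\nabla L(U_k)$, Taylor's formula also gives
$$S_{k+1}-S_k=\langle\theta,M_{k+1}\rangle-\tfrac12\theta^\top\Xi\theta+\xi,\qquad0\le\xi\le K\delta\|M_{k+1}-U_k\|^2.$$
Since $e^{t}\le e^{t-\xi}+\xi e^{t}$, these two facts and (A3) yield
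$$\mathbb E[e^{S_{k+1}-S_k}\mid\mathcal F_k]\le1+K\delta(1+\|U_k\|^2)\le\exp\big(K\delta+K\sqrt\delta\,L(U_k)\big).$$
The last step uses $\log(1+t^2)\le\ell(t)$. Thus
$$\exp\Big(S_n-K\sqrt\delta\sum_{k=m}^{n-1}L(U_k)-K\delta(n-m)\Big)$$
is a nonnegative supermartingale starting at $1$. The sum is at most $S_n$, so the maximal inequality gives (8). ∎

## III. Error Bounds

Fix $\bar r,T_1\ge1$. The *window at $m$* is $[m,m']$, where $m'$ is the first index with $t_{m'}-t_m\ge T_1$. Write $a=a_m$ and $b=b_m$. By (A4), $m'\le Km$. Hence $a_k\asymp a$ and $b_k\asymp b$ on the window, and $m'-m\le K/b$.

Subsections A–C are pathwise. In them $m$ is large, sums run over $m\le k<m'$, and we suppose that
$$\|e_m\|\le\bar r,\qquad\|y_m\|\le\bar r,\qquad bS\le1.$$
Put $\tilde e_k=\tilde x_k-\lambda(\tilde y_k)$. From $t\le\sqrt{\ell(t)}+\ell(t)$, Cauchy–Schwarz and $L(U_k)\le\delta S$, we get
$$\sum b_k(\|U_k\|+\|u_k\|)\le K\sqrt{bS},\qquad\|y_k-\tilde y_k\|\le K(b/a+bS),\qquad\|e_k-\tilde e_k\|\le K\|U_k\|.\tag{9}$$
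In particular, $\tilde y_k$ stays in a fixed ball $Y$ about $0$, of radius $r_Y\ge\bar r$.

### A. Deviation bound for $\{x_n\}$

Let $R_0=4C_{r_Y}\bar r$, and define
$$\hat\rho(r)=\max\{\rho(r),\min(1,(R_0+2-r)^+)\},\qquad\varphi(r)=\min(r,\hat\rho(r)),\qquad\Phi(v)=\int_0^v\varphi(r)\,dr.$$

**Lemma III.1.** *There are numbers $v_k$ with $\|\tilde e_k\|\le v_k\le K\|\tilde e_k\|$ and $v_m\le R_0$ such that, whenever $\hat\rho(v_k)>0$,*
$$v_{k+1}\le v_k-ca_k\varphi(v_k)+Ka_k(\|u_k\|+b/a).\tag{10}$$

*Proof.* Take $r_0\ge R_0+2$ in (5). Let $X_t(x,y)$ be the flow of (2), and let $e=x-\lambda(y)$ with $y\in Y$. Choose $\tau$ so that $\|X_\tau-\lambda(y)\|\le\|e\|/4$ whenever $\|e\|\le3r_0$, and put
$$V(x,y)=\max_{0\le t\le\tau}2^{t/\tau}\|X_t(x,y)-\lambda(y)\|.$$
By Gronwall's inequality, $V$ is Lipschitz and $\|e\|\le V\le K_1\|e\|$. By (A2), $V\le R_0/2$ when $\|e\|\le\bar r$. For $\|e\|\le3r_0$ and small $t$, the choice of $\tau$ gives $V(X_t,y)\le2^{-t/\tau}V(x,y)$.

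Let $V'=2K_1(\|e\|-r_0)$ and $W=\max(V,V')$. Suppose that $\hat\rho(W)>0$, and let $x^+=x+t\,h(x,y)$ with $t$ small. There are two cases for each of $V$ and $V'$.

- If $\|e\|\le3r_0$, then $\|x^+-X_t\|\le Kt^2\|e\|$ gives $V(x^+,y)\le(1-ct)W$.
- If $\|e\|>3r_0$, then $V(x^+,y)\le K_1(1+Kt)\|e\|\le\frac34(1+Kt)V'\le\frac78W$.
- If $\|e\|\le r_0$, then $V'(x^+,y)\le Kt\|e\|\le W/2$.
- If $\|e\|>r_0$, then $\rho(\|e\|)\ge\hat\rho(W)>0$. By (5), $\|e+th\|\le\|e\|-c_0t\rho(\|e\|)+Kt^2\|e\|$, so $V'(x^+,y)\le W-ct\hat\rho(W)+Kt^2W$.

Together these give $W(x^+,y)\le(1+K_2t^2)W-ct\varphi(W)$. Now set
$$v_k=W(\tilde w_k)\prod_{j\ge k}(1+K_2a_j^2).$$
The product lies in $[1,2]$ for large $m$, so $\varphi(W(\tilde w_k))\ge\varphi(v_k)/2$. Inequality (10) follows from (7) and the Lipschitz property of $W$. ∎

**Lemma III.2.** *For $m\le n\le m'$,*
$$\Phi(v_n)+ca\sum_{k=m}^{n-1}\varphi(v_k)^2\le\Phi(R_0)+K(aS+b/a).\tag{11}$$

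*Proof.* As $\varphi$ is bounded and Lipschitz, $\Phi(v+t)\le\Phi(v)+\varphi(v)t+K\ell(|t|)$. Let $\xi_k=\|u_k\|+b/a$, and let $t$ be the increment on the right of (10). Since $\varphi\le1$,
$$\ell(|t|)\le K\big(a_k^2\varphi(v_k)^2+a_k\ell(\xi_k)\big),\qquad K\varphi(v_k)\xi_k\le\tfrac c2\varphi(v_k)^2+K'\ell(\xi_k).$$
So, when $\hat\rho(v_k)>0$,
$$\Phi(v_{k+1})\le\Phi(v_k)-ca_k\varphi(v_k)^2+Ka_k\ell(\xi_k).$$
This also holds when $\hat\rho(v_k)=0$, because then $\varphi(v_k)=0$ and $\Phi(v_k)=\sup\Phi$. Sum over $k$, using $\ell(\xi_k)\le K(L(U_k)+b^2/a^2)$. ∎

### B. Deviation bound for $\{y_n\}$

Let $\Psi_t$ be the flow of (3).

**Lemma III.3.** *There is $c_*\in(0,1]$ such that, for large $m$ and every $\epsilon\in[b/a,1]$, the bound $S\le c_*\Gamma_m(\epsilon)$ implies*
$$\sum b_k\min(\|e_k\|,1)+\max_{m\le k\le m'}\|y_k-\Psi_{t_k-t_m}(y_m)\|\le K\epsilon.$$

*Proof.* Let $G=\max(\Gamma_m(\epsilon),1/a)$. Then $G\le\epsilon/b$, and $G$ is at most the infimum in (6). For small $c_*$ and large $m$, the last term of (11) is at most $aG/(2R_0+2)$. We claim that $R:=\max_kv_k$ satisfies
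$$\hat\rho(R)^2\ge bG/(2\epsilon).\tag{12}$$
This is clear if $R\le R_0+1$, where $\hat\rho=1$. Otherwise (11) gives $1\le\int_{R_0}^R\hat\rho\le aG/(2R_0+2)$. Hence
$$\int_0^R\rho\le(R_0+1)\int_{R_0}^R\hat\rho\le aG/2.$$
The second term of the bracket in (6) must then be at least $G/2$, which proves (12).

By (11), $\sum\varphi(v_k)^2\le KG$. Each index with $v_k>1$ contributes at least $\hat\rho(R)^2$ to this sum, so $b\,\#\{k<m':v_k>1\}\le K\epsilon$.

By (12), inequality (10) holds throughout the window. Summing it, multiplying by $b/a$ and using (9), we get
$$\sum b_k\varphi(v_k)\le K(b/a+\sqrt{bS})\le K\epsilon.$$
Thus $\sum b_k\min(\|\tilde e_k\|,1)\le K\epsilon$. By (9), the same holds for $e_k$.

Finally, $\|g(\tilde w_k)-\bar g(\tilde y_k)\|\le K\min(\|\tilde e_k\|,1)$. So $\tilde y_k$ is an Euler scheme for (3) with perturbations of total size at most $K\epsilon$. The discretization error is $O(b)$, and $b\le\epsilon$. The discrete Gronwall inequality and (9) finish the proof. ∎

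### C. Long excursions of $\{x_n\}$

For the exact exponent we use two more conditions.

- **(P1)** We have $nb_n\to\infty$. The field $\bar g$ is $C^1$ near $0$ with a Hurwitz Jacobian at $0$. The conditional covariance of $M^{(1)}_{k+1}$ is a fixed matrix $\Sigma\succ0$.
- **(P2)** For some $p\in(0,1)$, the limits
$$h_\infty(\chi,y)=\lim_{R\to\infty}R^ph(\lambda(y)+R\chi,y),\qquad g_\infty(\chi,y)=\lim_{R\to\infty}g(\lambda(y)+R\chi,y)$$
exist locally uniformly on $(\mathbb R^d\setminus\{0\})\times\mathbb R^s$, and $\langle h_\infty(\chi,y),\chi\rangle<0$.

Then $h_\infty$ is continuous, and homogeneous of degree $-p$ in $\chi$. We may and do take $\rho(r)=\min(1,r^{-p})$. For bounded $y$ we also have $\|h(\lambda(y)+e,y)\|\le K\min(\|e\|,\|e\|^{-p})$.

Set $h_\infty(0,y)=0$, $g_\infty(0,y)=\bar g(y)$ and $\|u\|_\Sigma^2=u^\top\Sigma^{-1}u$. The height and the cost of an excursion that lasts one unit of slow time have orders
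$$R_n=(a_n/b_n)^{1/(1+p)},\qquad\Lambda_n=R_n^{-2p}/b_n=a_n^{-2p/(1+p)}\,b_n^{-(1-p)/(1+p)}.$$

A *path* is an absolutely continuous pair $(\chi,\eta)$ on a bounded time interval starting at $0$, such that
$$\chi(0)=0,\qquad\dot\eta=g_\infty(\chi,\eta),\qquad\int\big(\|\dot\chi\|^2+\|\chi\|^{-2p}\mathbf 1_{\chi\ne0}\big)dt<\infty.\tag{13}$$
Since $g_\infty$ is uniformly Lipschitz in $y$, the function $\eta$ is determined by $\chi$ and $\eta(0)$. The *action* of the path is
$$\mathcal A=\frac12\int\|\dot\chi-h_\infty(\chi,\eta)\|_\Sigma^2\,dt.$$
Its integrand vanishes almost everywhere on $\{\chi=0\}$.

**Lemma III.4.** *Assume (P1) and (P2). Let $0<H<H'$, $\delta=m^{-1/2}$ and $\Xi=\operatorname{diag}((H'/H)\Sigma,K_3I)$ with $K_3$ large. Consider any sequence of windows and sample points with $m\to\infty$ and $S\le H\Lambda_m$, and view the iterates as step functions of $t_k-t_m$. Then there are a subsequence and a path on $[0,T_1]$ with $\mathcal A\le H'$ such that $y\to\eta$ uniformly and $e\to0$ in measure on $\{\chi=0\}$.*

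*Proof.* Write $R=R_m$, $\hat U=R^pU$ and $L_R(u)=R^{2p}L(R^{-p}u)$. The function $L_R$ is $L$ with $\Theta$ replaced by $R^p\Theta$, so it increases to $\frac12u^\top\Xi^{-1}u$ as $R\to\infty$.

By (P1), $m'-m=o(m)$, so $a_k/a\to1$ and $b_k/b\to1$ uniformly on the window. The hypothesis and (11) then give
$$\int L_R(\hat U)\,dt\le H+o(1),\qquad\int R^{2p}\min(\|\tilde e\|,\|\tilde e\|^{-p})^2\,dt\le K.\tag{14}$$
Since $L_R(u)\ge c\min(\|u\|^2,R^p\|u\|)$, the sequence $\hat U$ is the sum of one bounded in $L^2$ and one tending to $0$ in $L^1$. Also $R^ph(\tilde w)$ is bounded in $L^2$.

Let $\chi^m$ interpolate $\tilde e_k/R$ linearly. By (7) and $a/\delta\to0$,
$$\dot\chi^m=R^ph(\tilde w)+\hat U^{(1)}+o(1)\quad\text{in }L^1.$$
These derivatives are uniformly integrable. Also $bS\to0$ in (9). So along a subsequence $\chi^m\to\chi$ and $y,\tilde y\to\eta$ uniformly, while $\dot\chi^m\to\dot\chi$ and $\hat U\to\hat u$ weakly in $L^1$.

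On $\{\chi\ne0\}$, condition (P2) gives $\dot\chi=h_\infty(\chi,\eta)+\hat u^{(1)}$ and $g(\tilde w)\to g_\infty(\chi,\eta)$.

On $\{\chi=0\}$ we have $\tilde e/R\to0$ uniformly. For fixed $\zeta>0$, the second integrand in (14) therefore tends to infinity uniformly on $\{\chi=0,\|\tilde e\|\ge\zeta\}$. Hence $\tilde e\to0$ in measure on $\{\chi=0\}$, and so does $e$ by (9). It follows that $\dot\eta=g_\infty(\chi,\eta)$ almost everywhere.

For each fixed $R'$, weak lower semicontinuity gives $\int L_{R'}(\hat u)\le H$. Letting $R'\to\infty$, we obtain $\mathcal A\le\frac12\int\|\hat u^{(1)}\|_\Sigma^2\le H'$. The integrability in (13) follows from this, (14) and Fatou's lemma. ∎

**Lemma III.5.** *Assume (P1) and (P2). Consider paths with $\mathcal A\le H'$ and with $\eta$ in a fixed ball. The following hold uniformly over such paths, whatever their duration.*

*(a)* $\displaystyle\int\big((1+\|\chi\|^{-2p})\mathbf 1_{\chi\ne0}+\|\eta\|\big)dt\le K$.

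*(b) If $\chi$ is kept and $\eta(0)$ is moved by at most $\zeta$, with $\zeta$ small, then $\eta$ moves by at most $K\zeta$, and $\mathcal A$ changes by $o(1)$ as $\zeta\to0$.*

*Proof.* (a) On $\{\chi\ne0\}$,
$$\frac d{dt}\|\chi\|^{1-p}\le-c\|\chi\|^{-2p}+K\|\dot\chi-h_\infty(\chi,\eta)\|^2.$$
Integration bounds both $\sup\|\chi\|$ and $\int\|\chi\|^{-2p}\mathbf 1_{\chi\ne0}$, and therefore the measure of $\{\chi\ne0\}$.

Let $r$ be the radius of the ball, and choose $T_0$ with $C_re^{-\kappa_rT_0}\le1/2$. For $0\le t'\le T_0$, Gronwall's inequality gives
$$\|\eta(t+t')\|\le C_re^{-\kappa_rt'}\|\eta(t)\|+K\int_t^{t+t'}\mathbf 1_{\chi\ne0}.$$
Summing over consecutive intervals of length $T_0$ bounds $\sum_j\|\eta(jT_0)\|$, and then $\int\|\eta\|$.

(b) By (P1), the flow of (3) contracts a quadratic norm on a ball of some radius $2\zeta_0$. While the two solutions are within $\zeta_0$ of each other, their distance in this norm can grow only when $\chi\ne0$ or $\|\eta\|>\zeta_0$. These times have bounded measure by (a), so Gronwall's inequality gives the first claim. Then $h_\infty(\chi,\eta)$ changes by $o(1)\|\chi\|^{-p}$, and (a) gives the second. ∎

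### D. The cost of a prescribed excursion

For lower bounds we use the relative entropy method [15]. The fast noise must be able to push in every direction:

- **(N)** For each $t>0$ there is $q(t)>0$ such that $\mathbb P(\langle\omega,M^{(1)}_{k+1}\rangle\ge t\mid\mathcal F_k)\ge q(t)$ for all $k$ and all unit vectors $\omega$.

The conditional covariance $\Sigma_k$ of $M^{(1)}_{k+1}$ then dominates a fixed $\Sigma\succ0$. Under (P1) we take the $\Sigma$ given there, and otherwise $\Sigma=q(1)I$.

**Lemma III.6.** *Assume (N), and let $\mu$ be $\mathcal F_k$-measurable with $\|\mu\|\le\bar\mu$. There is an $\mathcal F_{k+1}$-measurable $Z\ge0$ such that, conditionally on $\mathcal F_k$,*
$$\mathbb EZ=1,\qquad\mathbb E[ZM^{(1)}_{k+1}]=\mu,\qquad\mathbb E[Z\log Z]\le\tfrac12\|\mu\|_\Sigma^2+K\|\mu\|^3,$$
$$\|\mathbb E[ZM^{(2)}_{k+1}]\|\le K\|\mu\|,\qquad\mathbb E[Z\|M_{k+1}\|^2]\le K.$$

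*Proof.* Near $0$, the conditional log moment generating function $F$ of $M^{(1)}_{k+1}$ has Hessian $\Sigma_k+O(\|\theta\|)$. So if $\|\mu\|$ is below a fixed threshold, $\nabla F(\theta)=\mu$ has a unique solution $\theta=\Sigma_k^{-1}\mu+O(\|\mu\|^2)$. Take $Z=\exp(\langle\theta,M^{(1)}_{k+1}\rangle-F(\theta))$. Taylor expansion gives the entropy bound, and also $\mathbb E(Z-1)^2\le K\|\mu\|^2$.

Above the threshold, let $q=q(\bar\mu+1)$. Choose $K_4$ so that $E=\{\|M^{(1)}_{k+1}\|\le K_4\}$ has conditional probability at least $1-q/2$. The strictly convex function
$$\theta\mapsto\log\mathbb E\big[\exp\langle\theta,M^{(1)}_{k+1}-\mu\rangle\,\mathbf 1_E\big]$$
is nonpositive at $0$ and is at least $\|\theta\|+\log(q/2)$. Its minimizer is therefore bounded. For that $\theta$, the density $Z\propto\exp\langle\theta,M^{(1)}_{k+1}\rangle\mathbf 1_E$ is bounded and gives mean $\mu$. The same two estimates then hold with a larger $K$.

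In both cases the last two claims follow from Cauchy–Schwarz. ∎

Now start (1) at time $n_0$ from a fixed point $(x^0,y^0)$, and let $n_0\to\infty$. Write $a=a_{n_0}$ and $b=b_{n_0}$, and fix $\zeta>0$. Let $\bar e_k$, $n_0\le k\le N$, be deterministic, with $\bar e_{n_0}=e_{n_0}$ and $N-n_0\le K/b$. Define
$$\bar y_{n_0}=y^0,\qquad\bar y_{k+1}=\bar y_k+b_kg(\lambda(\bar y_k)+\bar e_k,\bar y_k),$$
$$\bar u_k=\sup_{\|y-\bar y_k\|\le\zeta}\Big\|\frac{\bar e_{k+1}-\bar e_k}{a_k}-h(\lambda(y)+\bar e_k,y)\Big\|_\Sigma.$$

**Lemma III.7.** *Assume (N). If the $\bar u_k$ are uniformly bounded and $b\sum\bar u_k^2\to0$, then for each $\gamma>0$ and all large $n_0$,*
$$-\log\mathbb P(\|y_N-\bar y_N\|\le\zeta)\le\sum_{k=n_0}^{N-1}\big[(\tfrac12+\gamma)\bar u_k^2+K\bar u_k^3\big]+o(1/a).$$

*Proof.* Let $\Delta_k=e_k-\bar e_k$. Let $\sigma$ be the first $k$ at which $\|\Delta_k\|>1$, or $\|y_k-\bar y_k\|>\zeta$, or $k=N$. Define a measure $\mathbb Q$ by applying Lemma III.6 at each $k<\sigma$ with
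$$\mu_k=(\bar e_{k+1}-\bar e_k)/a_k-h(x_k,y_k)-\Delta_k.$$
These means are bounded, since $\|\mu_k\|_\Sigma\le\bar u_k+K\|\Delta_k\|$. For $k<\sigma$,
$$\Delta_{k+1}=(1-a_k)\Delta_k+a_k(M^{(1)}_{k+1}-\mu_k)-\big(\lambda(y_{k+1})-\lambda(y_k)\big).$$
By Young's inequality,
$$\mathbb E_{\mathbb Q}[\|\Delta_{k+1}\|^2\mid\mathcal F_k]\le(1-a_k)\|\Delta_k\|^2+K(a^2+b^2/a).$$
Summation gives
$$\mathbb E_{\mathbb Q}\Big[\|\Delta_\sigma\|^2+ca\sum_{k<\sigma}\|\Delta_k\|^2\Big]\le K(a^2/b+b/a)\to0.\tag{15}$$

Under $\mathbb Q$, the increment of $y_k-\bar y_k$ is $b_k\,O(\|y_k-\bar y_k\|+\|\Delta_k\|+\bar u_k)$ plus a martingale difference of variance $O(b^2)$. By Cauchy–Schwarz and (15), $\mathbb E_{\mathbb Q}\sum_{k<\sigma}b_k(\|\Delta_k\|+\bar u_k)\to0$. The inequalities of Doob and Gronwall then give $\mathbb E_{\mathbb Q}\|y_\sigma-\bar y_\sigma\|\to0$. Together with (15), this shows that the event $E=\{\|y_N-\bar y_N\|\le\zeta\}$ has $\mathbb Q(E)\to1$.

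By Lemma III.6 and (15), the relative entropy satisfies
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum\big[\tfrac{1+\gamma}2\bar u_k^2+K\bar u_k^3\big]+o(1/a).$$
The data processing inequality $-\mathbb Q(E)\log\mathbb P(E)\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ completes the proof. ∎

## IV. Concentration Bounds

### A. Concentration of $\|y_n-y^*\|$

Let $B$ be a bounded set of initial points, and let $\bar r\ge1$ bound $\|y\|$ and $\|x-\lambda(y)\|$ on $B$. Choose $T_0\ge2$ with $C_{\bar r}e^{-\kappa_{\bar r}T_0}\le1/2$, and use windows with $T_1=2T_0$ and $\delta=a_m$.

For $\epsilon\le1$, take $\epsilon'=c\epsilon$ with $c$ so small that the bound of Lemma III.3 at $\epsilon'$ is at most $\epsilon/(8C_{\bar r})$. Suppose that $b_m/a_m\le\epsilon'$ and $S\le c_*\Gamma_m(\epsilon')$ on the window at every $m\ge n_0$.

Start with $m_0=n_0$. In the window at $m_j$, the indices with $T_0\le t_k-t_{m_j}<2T_0$ have total weight $\sum b_k\ge1$. By Lemma III.3, one of them, which we call $m_{j+1}$, satisfies
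$$\|e_{m_{j+1}}\|\le1,\qquad\|y_{m_{j+1}}\|\le\tfrac12\|y_{m_j}\|+\epsilon/(8C_{\bar r})\le\bar r.$$
The construction therefore continues forever, and $\|y_{m_j}\|\le2^{-j}\bar r+\epsilon/(4C_{\bar r})$. For $m_j\le k\le m_{j+1}$ we get $\|y_k\|\le2^{-j}C_{\bar r}\bar r+\epsilon/2$. Thus $\|y_k\|\le\epsilon$ once $t_k-t_{n_0}\ge K\log(2/\epsilon)$.

We have $\Gamma_m(c\epsilon)\ge c^2\Gamma_m(\epsilon)$. So by (8), the bound on $S$ fails at $m$ with probability at most $\exp(-c\Gamma_m(\epsilon)+Ka_m/b_m)$. The second term is absorbed by the first when $m$ is large and $\epsilon^2\ge Ka_m$, because $a_m/b_m=o(1/a_m)$. A union bound over $m$ proves the following.

**Theorem IV.1.** *Assume (A1)–(A4), and fix a profile and a bounded set $B$. There are $K,c>0$ such that, whenever*
$$n_0\ge K,\qquad K\sup_{n\ge n_0}\big(\sqrt{a_n}+b_n/a_n\big)\le\epsilon\le1,\qquad T\ge K\log(2/\epsilon),$$
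*we have, on the event $\{(x_{n_0},y_{n_0})\in B\}$,*
$$\mathcal P(n_0)\le\sum_{n\ge n_0}\exp\big(-c\,\Gamma_n(\epsilon)\big).$$

With no information on $h$ at infinity, the exponent is already $\min(\epsilon^2/b_n,1/a_n)$, and the two square root terms of [1] disappear. If $\rho\equiv1$ is a profile, the exponent is $\epsilon^2/b_n$.

For fixed $\epsilon$, the sequence $\Gamma_n(\epsilon)$ is nondecreasing and eventually exceeds $\sqrt n$. The series is then at most $\exp(-c\Gamma_{n_0}(\epsilon)/2)$ for large $n_0$.

### B. A matching lower bound

From now on the scheme starts at time $n_0$ from a fixed $(x^0,y^0)$, and $\epsilon$ and $T$ are fixed.

Call a positive profile *attained* if there are unit vectors $\omega,\nu$ and $\epsilon_0,r_1>0$ such that, for $r\ge r_1$ and $\|y\|\le\epsilon_0$,
$$\|h(\lambda(y)+r\omega,y)\|\le K\rho(r),\qquad\langle\nu,g(\lambda(y)+r\omega,y)\rangle\ge c.$$
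In words, along one ray the pull is no stronger than the profile, and the slow drift feels the displacement.

Assume this and (N), and suppose that $\rho(r)\to0$ and $\epsilon<\epsilon_0$. Take $\zeta=(\epsilon_0-\epsilon)/3$ and build $\bar e_k$ in three stages.

1. Move $\bar e_k$ straight to $0$ in $O(1/a)$ steps of length at most $a_k$. Here $\bar u_k\le K$.
2. Keep $\bar e_k=0$ for a fixed slow time that exceeds $T$ and is long enough to give $\|\bar y_k\|\le\epsilon$. Here $\bar u_k=0$.
3. Put $\bar e_k=\xi_k\omega$, where $\xi_k$ starts from $0$ and $\xi_{k+1}=\xi_k+a_k\rho(\xi_k)$. Stop at the first $N$ with $\|\bar y_N\|\ge\epsilon+2\zeta$.

In the third stage, $\xi_k$ passes $r_1$ after $O(1/a)$ steps. Thereafter $\langle\nu,\bar y_k\rangle$ grows by at least $cb_k$ per step, so $N-n_0\le K/b$. Throughout this stage $\bar u_k\le K\rho(\xi_k)$. For any $R\ge1$, comparison with a Riemann sum gives
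$$\sum_{\xi_k\le R}a_k\rho(\xi_k)^2\le1+\int_0^{R+1}\rho\le3\int_0^R\rho.$$
The remaining indices contribute at most $K\rho(R)^2/b$ to $\sum\rho(\xi_k)^2$. Therefore
$$\sum\bar u_k^2\le K\inf_{R\ge1}\Big[\frac1a\int_0^R\rho+\frac{\rho(R)^2}b\Big].$$
Since $\rho(r)\to0$, the right side is $o(1/b)$, and hence at most $K\Gamma_{n_0}(\epsilon)$. Lemma III.7 and Theorem IV.1 now give the order of the exponent.

**Theorem IV.2.** *Assume (A1)–(A4) and (N), and let $\rho$ be an attained profile with $\rho(r)\to0$. Fix $0<\epsilon<\min(\epsilon_0,1)$, and fix $T$ as in Theorem IV.1. Then, as $n_0\to\infty$,*
$$-\log\mathcal P(n_0)\asymp\Gamma_{n_0}(\epsilon)=o(1/b_{n_0}).$$

If instead $\inf\rho>0$ and the slow noise satisfies the analogue of (N), then $-\log\mathcal P(n_0)\asymp1/b_{n_0}$. Indeed, a deviation is forced by requiring one coordinate of $M^{(2)}_{k+1}$ to be at least $B_g+1$ for $O(1/b_{n_0})$ consecutive steps. Evaluating (6) for $\rho(r)=\min(1,r^{-p})$ gives (4).

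### C. The exact exponent

Assume (P1) and (P2), fix any $\epsilon>0$ and $T\ge0$, and define
$$\mathcal J(\epsilon)=\inf\big\{\mathcal A:\ (\chi,\eta)\text{ is a path},\ \eta(0)=y^0,\ \|\eta(t)\|>\epsilon\text{ for some }t\ge T\big\}.$$
This is a nondecreasing function of $\epsilon$ with values in $[0,\infty]$.

*Upper bound.* We may suppose that $\mathcal J(\epsilon-)>0$. Let $0<H<H'<\mathcal J(\epsilon-)$. A path from $y^0$ with $\mathcal A\le H'$ has $\|\eta(t)\|<\epsilon$ for $t\ge T$.

For small $\zeta>0$, a path with $\|\eta(0)\|\le\zeta$ and $\mathcal A\le H'$ has $\|\eta\|<\epsilon$ throughout. If not, stop it when $\|\eta\|$ first equals $\epsilon$. Move its initial point to some $\Psi_t(y^0)$ of norm at most $\zeta$, with $t\ge T$, and precede it by a stretch of length $t$ with $\chi=0$. By Lemma III.5(b), the resulting path from $y^0$ reaches norm $\epsilon-K\zeta$ with action at most $H'+o(1)$. For small $\zeta$ this contradicts $H'<\mathcal J(\epsilon-)$.

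Fix such a $\zeta$. Paths of both kinds stay in a fixed ball. By Lemma III.5(a), we can choose $T_1$ so that, for each such path on $[0,T_1]$, the set
$$\{t\in[T+1,T_1]:\chi(t)=0,\ \|\eta(t)\|\le\zeta/2\}$$
has measure at least $1$.

Call $k$ a *return time* if $\|e_k\|\le1$ and $\|y_k\|\le\zeta$. Take $\delta$ and $\Xi$ as in Lemma III.4. Consider a window with $S\le H\Lambda_m$ that starts either from $(x^0,y^0)$ or at a return time. For all large $m$ it has two properties:

- $\|y_k\|\le\epsilon$ for $m\le k<m'$, where in the first case we require $t_k-t_m\ge T$;
- it contains a return time $k<m'$ with $t_k-t_m>T$.

Indeed, Lemma III.4 applied to a sequence of counterexamples would produce a path violating one of the facts just proved.

By induction over return times, no deviation occurs if $S\le H\Lambda_m$ on the window at every $m\ge n_0$. Moreover $\delta(m'-m)\le K\sqrt m=o(\Lambda_m)$, and $\Lambda_m$ is nondecreasing. So (8) gives
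$$\mathcal P(n_0)\le\sum_{m\ge n_0}e^{-(H-o(1))\Lambda_m}\le e^{-(H-o(1))\Lambda_{n_0}}.$$

*Lower bound.* Assume also (N). Take a path on $[0,t^*]$ from $y^0$, with $t^*\ge T$ and $\|\eta(t^*)\|>\epsilon$. We first regularize $\chi$.

1. Set $\chi$ to zero on all but finitely many of the intervals that make up $\{\chi\ne0\}$.
2. Let $t'$ be an endpoint of a remaining interval, with $\chi(t')=0$. For small $r$, let $t''$ be the nearest point of that interval where $\|\chi\|=r$. Between $t'$ and $t''$, replace $\chi(t)$ by $\chi(t'')\,|(t-t')/(t''-t')|^{1/(1+p)}$. The integral in (13) over the new piece is at most $K(r^2/|t''-t'|+|t''-t'|r^{-2p})$. This is at most $K$ times the integral over the old piece, so it tends to $0$ with $r$.
3. On the rest of these intervals $\chi$ is bounded away from $0$. Approximate it there in $H^1$ by piecewise linear functions with the same endpoints.

At each step the approximations vanish wherever $\chi$ does and converge to it uniformly, while $\dot\chi$ and $\|\chi\|^{-p}\mathbf 1_{\chi\ne0}$ converge in $L^2$. Hence $\eta$ and $\mathcal A$ converge. We may thus assume that on $\{\chi\ne0\}$,
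$$\|\dot\chi(t)\|\le K\|\chi(t)\|^{-p}\le K'\mathsf d(t)^{-p/(1+p)}.$$
Here $\mathsf d(t)$ is the distance from $t$ to the finite set formed by $0$ and the endpoints $t'$.

Take $\zeta<(\|\eta(t^*)\|-\epsilon)/2$ and $R=R_{n_0}$. Let $N$ be the first index with $t_N-t_{n_0}\ge t^*$, and extend $\chi$ as a constant beyond $t^*$. With $\psi(v)=v\min(1,\|v\|)$, set
$$\bar e_k=\psi\big(R\chi(t_k-t_{n_0})\big)+e_{n_0}\Big(1-\sum_{j=n_0}^{k-1}a_j\Big)^+.$$
By (P2) and Gronwall's inequality, $\bar y\to\eta$ uniformly in slow time.

Recall that $R^{1+p}=a/b$. The slow time derivative of $\psi(R\chi)$ has norm at most $K(a/b)\min(1,\|R\chi\|^{-p})$. The second term of $\bar e_k$ vanishes after slow time $O(b/a)$. So, viewing $\bar u$ as a step function of slow time,
$$\bar u\le K,\qquad R^p\bar u(t)\le K\mathsf d(t)^{-p/(1+p)}.$$
Where $\mathsf d(t)\le Kb/a$, the second bound follows from the first. Its right side is square integrable because $p<1$. For almost every $t$,
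$$R^p\bar u(t)\to\sup_{\|y-\eta(t)\|\le\zeta}\|\dot\chi(t)-h_\infty(\chi(t),y)\|_\Sigma.$$
By dominated convergence, $\Lambda_{n_0}^{-1}\sum\bar u_k^3\to0$, and $\Lambda_{n_0}^{-1}\sum\bar u_k^2$ converges to a limit that tends to $2\mathcal A$ as $\zeta\to0$. Lemma III.7 applies, since $b\Lambda_{n_0}\to0$, and its error term is $o(\Lambda_{n_0})$. Letting $\gamma,\zeta\to0$ and optimizing over paths, we arrive at the following result.

**Theorem IV.3.** *Assume (A1)–(A4), (P1), (P2) and (N). For all $\epsilon>0$ and $T\ge0$,*
$$-\mathcal J(\epsilon)\le\liminf_{n_0\to\infty}\frac{\log\mathcal P(n_0)}{\Lambda_{n_0}}\le\limsup_{n_0\to\infty}\frac{\log\mathcal P(n_0)}{\Lambda_{n_0}}\le-\mathcal J(\epsilon-).$$
*In particular, at every continuity point of $\mathcal J$, and so for all but countably many $\epsilon$,*
$$\lim_{n_0\to\infty}a_{n_0}^{2p/(1+p)}\,b_{n_0}^{(1-p)/(1+p)}\log\mathcal P(n_0)=-\mathcal J(\epsilon).$$

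The noise enters the limit only through the covariance of its fast component. It need not be independent or Gaussian, and the slow noise may be absent.

### D. An example

Let $d=s=1$ and $y^0=0$, take independent standard Gaussian noises, and let
$$h(x,y)=-x(1+x^2)^{-(1+p)/2},\qquad g(x,y)=\tanh x-\tanh y.$$
The linearization at the origin does not depend on $p\ge0$. The profile $\min(1,r^{-p})$ is attained, so this family exhibits all four cases of (4).

For $0<p<1$, we can compute $\mathcal J$ by a classical one dimensional action calculation; compare [12]. Here $\dot\eta=\operatorname{sgn}\chi-\tanh\eta$. Put
$$\tau(\epsilon)=\int_0^\epsilon\frac{dy}{1-\tanh y}=\frac\epsilon2+\frac{e^{2\epsilon}-1}4.$$
Since $\frac d{dt}\tau(|\eta|)\le\mathbf 1_{\chi\ne0}$, a deviation requires $\chi\ne0$ for a total time exceeding $\tau(\epsilon)$. A single excursion of any such length, started after time $T$, suffices.

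Let $r=|\chi|$, $r_*=\max r$ and $\phi(r)=(r^{-2p}-r_*^{-2p})^{1/2}$. On $\{r>0\}$,
$$\tfrac12(\dot r+r^{-p})^2\ge\dot r\,\big(r^{-p}\pm\phi(r)\big)+\tfrac12r_*^{-2p}.$$
Integrate, using the plus sign until the maximum is reached and the minus sign afterwards. With $I_p=\int_0^1(r^{-2p}-1)^{1/2}dr$, this gives
$$\mathcal A\ge2I_pr_*^{1-p}+\tfrac12\tau(\epsilon)r_*^{-2p}.$$
The right side is least when $r_*^{1+p}=p\tau(\epsilon)/(2(1-p)I_p)$.

Consider the excursion from $0$ to this $r_*$ and back with $|\dot r|=\phi(r)$. Differentiating $\int_0^{r_*}\phi=I_pr_*^{1-p}$ in $r_*$ shows that its duration $2\int_0^{r_*}dr/\phi$ equals $\tau(\epsilon)$, so it gives equality. Taking slightly longer excursions of the same form, we conclude that
$$\mathcal J(\epsilon)=\frac{(1+p)I_p}p\left(\frac{p\,\tau(\epsilon)}{2(1-p)I_p}\right)^{(1-p)/(1+p)}.$$
This is continuous in $\epsilon$. For instance, $I_{1/2}=\pi/2$, so for $p=1/2$ and $nb_n\to\infty$,
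$$-\log\mathcal P(n_0)\sim\frac32\left(\frac{\pi^2\,\tau(\epsilon)}{a_{n_0}^2\,b_{n_0}}\right)^{1/3}.$$

## V. Conclusion

The concentration exponent of the slow iterate is at least of order $1/a_n$, and it reaches order $1/b_n$ when the inward pull of the fast drift stays bounded away from zero at infinity. For an attained profile that vanishes at infinity, its order is (6). Under power law decay with $0<p<1$, its constant is the value of a control problem for long excursions of the fast iterate. We have not treated Markov noise or projections, nor found the exact constant when $p\ge1$ or $b_n\asymp1/n$.
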